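# Stability-certified reinforcement learning on linear plants: A conservatism law, sharp up to logarithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jin and Lavaei certify the stability of reinforcement learning by a semidefinite program that uses only bounds on the partial derivatives of the policy. We determine, up to logarithmic factors, how much this certificate can lose. Consider a linear time-invariant plant with $n$ states, and policies with $m$ uncertain partial derivatives that vanish at the origin and may change arbitrarily in time. The true stability margin exceeds the certified one by a factor of at most $m\,n^{2-1/m}$ times a fixed polynomial in $\log(2mnS)$, where $S$ is the stiffness ratio of the nominal closed loop. For every $m\le n$, we construct decentralized examples with $\log S=O(\log^2 n)$ that attain this bound up to a power of $\log n$. Apart from logarithms, the worst-case loss is therefore $n$ for one scalar agent, $n^{3/2}$ for two, $n^{5/3}$ for three, and $n^3$ for $n$ agents.

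**Key words.** Safe reinforcement learning, robust control, decentralized control, absolute stability, circle criterion

**AMS subject classifications.** 93D09, 93D10, 68T05

## 1. Introduction

A policy trained by reinforcement learning (RL) keeps changing while it acts on the plant, so a stability guarantee has to cover a whole set of policies. Jin and Lavaei [6] describe this set by bounds on partial derivatives and certify it by a semidefinite program (SDP). They also ask whether the certificate is conservative, and argue for its necessity on a surrogate system in which the policy is replaced by operators with memory. This leaves open how much freedom is taken away from actual, memoryless policies.

We study this question for the system

$$\dot x=A_0x+Bu,\qquad y=C_yx,\qquad u(t)=\pi_t(y(t))+e(t), \tag{1.1}$$

with state $x\in\mathbb R^n$ and exploration signal $e$. Given a nominal gain $K$ and a nonnegative matrix $\Xi$, the safety set of radius $\rho$ is

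$$\mathcal P(\rho)=\{\pi\in C^1:\ \pi(0)=0,\ |\partial_j\pi_i(y)-K_{ij}|\le\rho\,\Xi_{ij}\ \text{ for all } i,j,y\}.$$

Zeros of $K$ and $\Xi$ encode decentralization. Let $m\ge1$ be the number of nonzero entries of $\Xi$. If every agent has one observation and one action, then $m$ is the number of agents. We assume that $A=A_0+BKC_y$ is Hurwitz. Its *stiffness ratio* is

$$S=\frac{\max|\lambda|}{\min|\operatorname{Re}\lambda|},$$

where $\lambda$ ranges over the eigenvalues of $A$.

**Definition 1.1 (Margins).** The *true margin* $\rho_*$ is the supremum of the $\rho$ for which (1.1) with $e=0$ is exponentially stable, uniformly over all measurable schedules $\pi_t\in\mathcal P(\rho)$. The *certified margin* $\rho_{\rm SDP}$ is the supremum of the $\rho$ for which the SDP of [6], recalled in (2.2), is feasible.

**Theorem 1.2 (Main result).** *There are absolute constants $C,c>0$ such that the following hold.*

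*(i) For every system as above,*

$$\rho_{\rm SDP}\le\rho_*\le C\,m\,n^{2-1/m}\,\big(\log_2(2mnS)\big)^{C}\,\rho_{\rm SDP}.$$

*(ii) Let $n\ge2$, $1\le m\le n$ and $l=\min\{m,\lceil\log_2n\rceil\}$. There is a system with at most $n$ states and at most $m$ agents, each with one action and one observed state coordinate, such that $S\le n^{Cl}$, $\rho_{\rm SDP}<\infty$ and*

$$\rho_*\ge c\,l^{-3}\,m\,n^{2-1/m}\,\rho_{\rm SDP}.$$

The theorem has three consequences. **(a)** On linear plants, failure of the certificate implies that actual learning schedules lose uniform stability at an explicitly bounded multiple of the radius. **(b)** Decentralization changes the exponent of the plant order, already when a second agent is added. **(c)** The same law holds for the best common quadratic Lyapunov function, whose margin is within a factor $\pi/2$ of $\rho_{\rm SDP}$ [2]. A better choice of static multipliers therefore cannot improve it.

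Time variation is essential in (i). For $\ddot x+\varepsilon\dot x+x=\pi(x)$, the usual energy function shows that every frozen policy with $\pi(0)=0$ and $|\pi'|\le\rho<1$ is stabilizing. Yet $\rho_{\rm SDP}$ and $1/S$ are both of order $\varepsilon$.

Section 2 reduces the problem to time-varying gains and reviews earlier work. Section 3 proves (i), Section 4 constructs the examples for (ii), and Section 5 concludes.

## 2. Preliminary

Throughout, $C$, $c$ and the constants in $O(\cdot)$ are absolute and may change from line to line. The Laplace transform of a function or measure $h$ on $[0,\infty)$ is $\hat h$, and $\|\hat h\|_\infty$ is its supremum on the imaginary axis.

If $f(t)=\int e^{i\xi t}\,d\mu(\xi)$, the *Wiener norm* $\|f\|_W$ is the total variation of $\mu$. It is submultiplicative, dominates $\sup|f|$, and satisfies $\|h*f\|_W\le\|\hat h\|_\infty\|f\|_W$. A symmetric tent of height one has Wiener norm one. A symmetric trapezoid of height one, length $a$ and ramp width $\varepsilon$ has Wiener norm $O(\log(a/\varepsilon))$.

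### 2.1. Gradient-bounded policies as time-varying gains

Each nonzero entry $\Xi_{ij}$ defines a *channel* $p$. Its input vector $b_p$ is $\Xi_{ij}$ times the $i$th column of $B$, and its output functional $c_p$ is the $j$th row of $C_y$. Since $\pi_i(y)=\sum_jy_j\int_0^1\partial_j\pi_i(sy)\,ds$, every trajectory of (1.1) with $e=0$ solves

$$\dot x=Ax+\sum_{p=1}^mb_pu_p,\qquad y_p=c_px,\qquad u_p=k_p(t)y_p,\qquad|k_p(t)|\le\rho. \tag{2.1}$$

Conversely, linear policies produce every trajectory of (2.1). From now on, $u_p$ and $y_p$ denote channel signals.

The margin is unchanged if stability is defined by a uniform $L_2$ gain from $e$ to $x$, as in [6]. Exponential stability gives such a gain. Conversely, such a gain bounds $\int|x|^2dt$ uniformly over unit initial states in the reachable subspace of $(A,B)$. This implies uniform exponential stability on that invariant subspace [3], and the quotient dynamics are those of $A$.

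### 2.2. Overview of the certificate

After centering the gradient bounds, the SDP of [6] asks for $P\succ0$ and $\lambda_p>0$ such that

$$2x^\top P\Big(Ax+\sum_pb_pu_p\Big)+\sum_p\lambda_p\big(\rho^2(c_px)^2-u_p^2\big)<0\qquad\text{for all }(x,u)\ne0. \tag{2.2}$$

The terms involving exploration are absorbed by taking the certified $L_2$ gain large. Clearly $\rho_{\rm SDP}\le\rho_*$.

Let $g_{pq}(t)=c_pe^{At}b_q\mathbf 1_{t\ge0}$ be the impulse response of the *edge* from $q$ to $p$, and let $\mathbf G=(\hat g_{pq})$. By the bounded real lemma,

$$\rho_{\rm SDP}^{-1}=\inf_{\Delta}\|\Delta\mathbf G\Delta^{-1}\|_\infty, \tag{2.3}$$

where $\Delta$ ranges over positive diagonal matrices.

### 2.3. Related work

The scaled small-gain test (2.3) is exact for norm-bounded time-varying perturbations with memory [10, 15]. The necessity analysis in [6] belongs to this tradition. For one memoryless time-varying gain the test is the circle criterion, and Megretski [9] asked whether it is sharp up to a constant. He posed a conjecture on cyclic matrices that would imply this, and the conjecture was refuted [9, 13]. A cyclic matrix describes signals of one fixed period, whereas a lower bound on $\rho_*$ must cover all schedules.

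Ben-Tal and Nemirovski [2] compare the SDP with quadratic stability. Ando and Shih [1] show that ellipsoidal norms approximate the joint spectral radius within $\sqrt n$. Neither result bounds $\rho_*/\rho_{\rm SDP}$, since the second rescales the nominal dynamics together with the uncertainty. For constant perturbations of a matrix, Rump [12] compares real and nonnegative spectral radii through products around cycles. We follow that strategy for dynamical systems. Our examples use positive, mass-preserving dynamics, which are known to lack common quadratic Lyapunov functions in general [11].

For frozen nonlinearities, later work uses the internal structure of the network [17] or dynamic multipliers. Kharitenko and Scherer [8] prove that the O'Shea–Zames–Falb test is exact after a lifting, and Kharitenko [7] shows that it is not exact without one. These results do not concern policies that change in time.

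## 3. Main results

This section proves Theorem 1.2(i). The aim is to show that stability at radius one bounds the product of the edge gains around any cycle of $l$ channels by about $n^{2l-1}$. We merge neighboring channels into composite ones. A cycle is assembled from $2l-1$ original or composite channels, and operating each of them continuously costs a factor of about $n$.

### 3.1. Normalization

By rescaling the $b_p$, it suffices to assume $\rho_*>1$ and bound $\rho_{\rm SDP}$ from below. Define $\|x\|$ as the supremum of $|x(t)|$ over $t\ge0$ and over all trajectories of (2.1) with $\rho=1$ that start at $x$. This is a norm, and it does not increase along any trajectory with $|u_p|\le|y_p|$. In particular, $\|e^{At}\|\le1$.

Discard trivial channels and scale the others so that $\|c_p\|=1$. Rescale time so that the spectral radius of $A$ is $1/n$. Put

$$N=2mnS,\qquad\Lambda=\log_2N,$$

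and write $X\lesssim Y$ for $X\le C\Lambda^CY$.

**Lemma 3.1.** *We have $\|A\|\le6\sqrt n$ and $\|b_p\|\le24\sqrt n$. Moreover, every function $g(t)=c\,e^{At}b$, with arbitrary row $c$ and column $b$, satisfies*

$$|g(t)|\le9\|\hat g\|_\infty e^{-t/N^2},\qquad t\ge0. \tag{3.1}$$

*Proof.* Schäffer's inequality [14] states that $|\det R|\,\|R^{-1}\|\le\sqrt{en}\,\|R\|^{n-1}$ for every invertible operator on an $n$-dimensional normed space. The operator $R=(I-A)^{-1}$ has $\|R\|\le1$ and $|\det R|\ge(1+1/n)^{-n}$. This gives the bound on $A$.

The Lie product formula gives $\|e^{\pm tb_pc_p}\|\le e^{t\|A\|}$. For one of the two signs, this exponential equals $I\pm t'b_pc_p$ with $t'\ge t$. Taking $t=1/(6\sqrt n)$ gives the bound on $b_p$.

By the maximum principle, in the left half-plane,

$$|\hat g(s)|\le\|\hat g\|_\infty\prod_\lambda\frac{|s+\bar\lambda|}{|s-\lambda|}.$$

On the boundary of $\{|s|\le3,\ \operatorname{Re}s\le-1/(4n^2S)\}$, each of the $n$ factors is at most $1+1/n$. This contour encloses all poles and has length at most $6\pi$. Integrating $e^{st}\hat g(s)/(2\pi i)$ over it proves (3.1). ∎

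Fix

$$\sigma=N^{-20},\qquad\gamma_0=N^{-23},\qquad D_0=\gamma_0/(576n).$$

All growth rates $\gamma$ below lie in $[0,N^{-22}]$, and all spans $D$ lie in $[D_0,N^{11}]$.

### 3.2. Blocks and relays

For a real input $U$ in channel $q$, write

$$X_T(x,U)=e^{AT}x+\int_0^Te^{A(T-t)}b_qU(t)\,dt.$$

**Definition 3.2.** Let $\kappa$ be a complex measure on $[0,D]$. It is a *$\gamma$-relay from $p$ to $q$* if

$$\|X_T(x,U)\|\le e^{\gamma T}\|x\| \tag{3.2}$$

for all $x$, all $T\ge0$, all complex $\varphi$ with $|\varphi(t)|\le|c_pe^{At}x|\mathbf 1_{t\ge0}$, and all real $U$ with $|U|\le|\kappa*\varphi|$. It is a *$\gamma$-block of span $D$* if this is required only for $\varphi$ supported in $[0,D]$. Its *gain* is $r=\|\hat\kappa\|_\infty$.

A block reads channel $p$ during one time window and acts through channel $q$. A relay does so continuously. Both properties survive multiplication of $\kappa$ by $e^{i(\omega t+\vartheta)}$, so we always arrange that $\hat\kappa(0)=r$.

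We repeatedly use two elementary facts. The set of $U$ satisfying (3.2) is convex. A function dominated by an average of nonnegative functions is an average of functions dominated by them individually.

**Lemma 3.3.** *The unit mass at zero is a $\gamma_0$-block of span $D_0$ from $p$ to $p$. Every block from $p$ to $q$ satisfies $r\|b_q\|\le N^{O(1)}$.*

*Proof.* Write $U(t)=k(t)c_pe^{At}x$ with $|k|\le\mathbf 1_{[0,D_0]}$. The input generated by using $k$ as a feedback gain differs from $U$ by at most $\|b_p\|D_0\|x\|$. Hence $\|X_T(x,U)\|\le(1+\|b_p\|^2D_0T)\|x\|$, which proves the first claim.

For the second, let $h=\min\{D,1/(18\sqrt n)\}$, so that $\|e^{At}-I\|\le1/3$ on $[0,h]$. Choose a unit vector $x$ with $c_px=1$, and let $\varphi=\frac12\mathbf 1_{[0,h]}$. The function $|\kappa*\varphi|$ has integral at least $rh^2/(6D)$ over some interval of length $h$. Let $U$ be its restriction to that interval and $T$ the right endpoint. Then (3.2) gives $r\|b_q\|\le27D/h^2$. ∎

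The next lemma sends a signal across an edge while leaving the mean state undisturbed.

**Lemma 3.4.** *Let $\kappa,x,\varphi$ be as in Definition 3.2. Let $\psi$ be supported in $[t_1-\tau,t_1]$ with $|\psi|\le|\kappa*\varphi|$, and let $f$ be supported in $[\tau,\infty)$ with $\|f\|_W\le1$. For each channel $p'$ there is a random state $X$ with $\|X\|\le e^{\gamma t_1}\|x\|$, $\mathbb EX=e^{At_1}x$ and*

$$\mathbb E\,|c_{p'}e^{A(t-t_1)}X|\ge\tfrac12\big|((fg_{p'q})*\psi)(t)\big|,\qquad t\ge t_1.$$

*Proof.* Write $f=\int e^{i\xi t}d\mu(\xi)$ and $\psi_\xi(t)=e^{-i\xi t}\psi(t)$. Then

$$|(fg_{p'q})*\psi|\le\int|g_{p'q}*\psi_\xi|\,d|\mu|(\xi).$$

Draw $\xi$ from the normalization of $|\mu|$, draw $U$ uniformly from $\pm\operatorname{Re}\psi_\xi$ and $\pm\operatorname{Im}\psi_\xi$, and set $X=X_{t_1}(x,U)$. The claims follow from (3.2), symmetry, and $|a+b|+|a-b|\ge2|b|$. ∎

**Lemma 3.5 (Series connection).** *Let $\kappa_1$ and $\kappa_2$ be $\gamma$-relays from $p$ to $q$ and from $p'$ to $q'$, supported in $[0,D_1]$ and $[0,D_2]$. Let $f$ be supported in $[\tau,4\tau]$ with $\|f\|_W\le1$, and let $D\ge D_1+4\tau+D_2$. Then*

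$$\frac{\tau}{6D}\,\kappa_1*(fg_{p'q})*\kappa_2$$

*is a $\gamma$-block of span $D$ from $p$ to $q'$.*

*Proof.* Cut $\kappa_1*\varphi$, which is supported in $[0,2D]$, into at most $3D/\tau$ pieces supported in intervals of length $\tau$. By convexity, it suffices to treat one piece $\psi$, supported in $[t_1-\tau,t_1]$, and an output satisfying

$$|U|\le|\kappa_2*\psi'|,\qquad\psi'=\tfrac12(fg_{p'q})*\psi.$$

Both $\psi'$ and $U$ vanish before $t_1$, so we may assume $T\ge t_1$.

Take $X$ from Lemma 3.4. We can write $\psi'=\mathbb E\varphi_X$ with $|\varphi_X(t)|\le|c_{p'}e^{A(t-t_1)}X|\mathbf 1_{t\ge t_1}$. Consequently $U=\mathbb EU_X$ with $|U_X|\le|\kappa_2*\varphi_X|$. Apply the second relay from time $t_1$ and state $X$, and take expectations. ∎

**Lemma 3.6.** *Let $\kappa$ be a block from $p$ to $q$ with span $D$ and gain $r$. If $f$ is supported in $[\tau,\tau']$ with $\tau>0$ and $\|f\|_W\le1$, then*

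$$r\,\|\widehat{fg_{pq}}\|_\infty\le C\Big(1+\frac D\tau\Big)\Big(1+\frac{\tau'-\tau}{D}\Big).$$

*Proof.* By modulating $f$, it suffices to bound $r|\int fg_{pq}|$. Let $x$ maximize $\int_0^D|c_pe^{At}x|\,dt$ over the unit ball, with maximum $F>0$. Take $\varphi=|c_pe^{At}x|\mathbf 1_{[0,D]}$, so that $\int\kappa*\varphi=rF$.

Cut $\kappa*\varphi$ into $\lceil2D/\tau\rceil$ pieces of length $\min\{\tau,2D\}$. One piece $\psi$ has $|\int\psi|\ge rF/\lceil2D/\tau\rceil$. Apply Lemma 3.4 to it, and note that $\|X\|\le2$.

The support of $(fg_{pq})*\psi$ is covered by at most $3+(\tau'-\tau)/D$ intervals of length $D$ that start no earlier than $t_1$. On each of them, the free response of $X$ has $L_1$ norm at most $2F$. Integrating the inequality of Lemma 3.4 proves the claim. ∎

### 3.3. The loop gain of a block

Lemma 3.6 controls a short range of lags. The central step is to control all long lags together.

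**Proposition 3.7.** *If $\kappa$ is a block from $p$ to $q$ with span $D$ and gain $r$, then*

$$r\,\big\|\widehat{g_{pq}\mathbf 1_{[D,\infty)}}\big\|_\infty\lesssim n.$$

Within this subsection, replace $b_q$ by $rb_q$ and $\kappa$ by $\kappa/r$, so that $r=1$. Write

$$g=g_{pq}\mathbf 1_{[D,\infty)},\qquad G=\hat g,\qquad L=\|G\|_\infty,$$

and assume $L\ge1$. The function $e^{sD}G(s)$ is strictly proper and rational of degree at most $n$.

Apply (3.1) to $g(D+t)$. Together with Lemma 3.3, it gives $L\le N^8\sup|g|+L/2$, so that $L\le N^{O(1)}$. It also gives

$$|G(\sigma+i\nu)-G(i\nu)|\le\sigma\int t|g(t)|\,dt<L/4. \tag{3.3}$$

Next, for every interval $I\subset[D,\infty)$ of length at most $4D$,

$$\|\widehat{g\mathbf 1_I}\|_\infty\le B_0,\qquad\text{where }1\le B_0=O(\Lambda). \tag{3.4}$$

Indeed, replacing $\mathbf 1_I$ by a trapezoid with ramps of width $1/L$ causes an error of at most $18$, by (3.1). The trapezoid has Wiener norm $O(\Lambda)$, so Lemma 3.6 applies. If $I$ is shorter than $2/L$, then (3.1) alone suffices.

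Blocks cannot overlap in time. The next lemma nevertheless lets us start them at a constant rate. Set $\mu=1/(12D)$.

**Lemma 3.8 (No growing solutions).** *Let $u_\theta$, $\theta\in\mathbb R$, be a measurable family of real functions supported in $[\theta,\theta+2D]$. Suppose that $e^{-\sigma'\theta}\|u_\theta\|_1$ is bounded for some $\sigma'\ge\sigma$. Put $U=\mu\int u_\theta\,d\theta$ and $g_0=g\mathbf 1_{[D,4D]}$. For $t\in[\theta,\theta+D]$, define*

$$w_\theta(t)=(g*U)(t)-\mu\int_{\theta-3D}^{\theta}(g_0*u_{\theta'})(t)\,d\theta'. \tag{3.5}$$

*If for every $\theta$ there is $\varphi_\theta$ with $|\varphi_\theta|\le|w_\theta|\mathbf 1_{[\theta,\theta+D]}$ and $|u_\theta|\le|\kappa*\varphi_\theta|$, then all $w_\theta$ vanish.*

*Proof.* We use a renewal law that is a continuous analogue of Shearer's construction [16]. Let $\Sigma(t)=1$ for $t\le3D$, and $\Sigma'(t)=-\mu\Sigma(t-3D)$ afterwards. Induction over intervals of length $3D$ shows that $\Sigma$ is nonincreasing and

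$$\Sigma(t)\ge\Sigma(t-3D)-\tfrac14\Sigma(t-6D)\ge\tfrac12\Sigma(t-3D)>0.$$

Its limit is zero, so $\beta=-\Sigma'$ is a probability density on $[3D,\infty)$. The function $M=\mu\mathbf 1_{[3D,\infty)}$ satisfies $M=\beta+\beta*M$.

Define

$$x(\theta)=\mu\int_{-\infty}^{\theta-3D}\int e^{A(\theta-t)}b_qu_{\theta'}(t)\,dt\,d\theta'.$$

Inspection of the supports shows that $w_\theta(t)=c_pe^{A(t-\theta)}x(\theta)$. The identity for $M$ gives

$$x(\theta)=\int\beta(t)\,X_t\big(x(\theta-t),\,u_{\theta-t}(\theta-t+\cdot)\big)\,dt.$$

By (3.2), $\|x(\theta)\|\le\int\beta(t)e^{\gamma t}\|x(\theta-t)\|\,dt$. Since $\gamma<\sigma'$, the finite number $\sup_\theta e^{-\sigma'\theta}\|x(\theta)\|$ must be zero. ∎

We first use constant linear gains to show that $G$ is moderate at most frequencies.

**Lemma 3.9.** *For every $\Omega>0$,*

$$\int_{-\Omega}^{\Omega}|G(\sigma+i\nu)|^{1/6}\,d\nu\lesssim\Omega.$$

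*Proof.* Fix $\nu_0\in\mathbb R$ and $0<\varrho\le1/(20D)$, and consider the half-disc

$$\mathbb D=\{s:\ \operatorname{Re}s\ge\sigma,\ |s-\sigma-i\nu_0|\le\varrho\}.$$

Let $h$ be the real or the imaginary part of the measure $e^{i\nu_0t}\kappa$, chosen so that $|\hat h(i\nu_0)|\ge1/2$. For $\nu_0=0$, take the real part. Then $\|\hat h\|_\infty\le1$, and $|h*w|\le|\kappa*(e^{-i\nu_0t}w)|$ for real $w$. Bernstein's inequality gives $|\hat h'|\le D$ in the right half-plane. Hence $|\hat h(s)-\hat h(i\nu_0)|\le1/10$ on $\mathbb D$.

For $s\in\mathbb D$ and real $\lambda$, we look for a solution of (3.5) of the form

$$w_\theta(\theta+t)=e^{s\theta}f(t),\qquad u_\theta(\theta+t)=\lambda e^{s\theta}(h*f)(t),\qquad f\in L_2[0,D].$$

With $e_s(t)=e^{st}$, equation (3.5) becomes

$$(I+\lambda\mathcal N_s)f=\lambda\mu\,G(s)\hat h(s)\hat f(s)\,e_s,\qquad
(\mathcal N_sf)(t)=\mu\int_{-3D}^0e^{s\theta}(g_0*h*f)(t-\theta)\,d\theta.$$

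By (3.4), $\|\mathcal N_s\|\le B_0$. Let $\lambda_0=c/B_0$ with $c$ small. For $|\lambda|\le\lambda_0$, a nonzero solution exists whenever $G(s)F(s,\lambda)=1$, where

$$F(s,\lambda)=\lambda\mu\,\hat h(s)\int_0^De^{-st}\big((I+\lambda\mathcal N_s)^{-1}e_s\big)(t)\,dt.$$

The real or the imaginary part of such a solution would contradict Lemma 3.8. Therefore

$$1-G(s)F(s,\lambda)\ne0\qquad(s\in\mathbb D,\ -\lambda_0\le\lambda\le\lambda_0). \tag{3.6}$$

The derivative of $\lambda(I+\lambda\mathcal N_s)^{-1}$ is $(I+\lambda\mathcal N_s)^{-2}$. Thus, for small $c$,

$$\left|\frac{12\,\partial_\lambda F(s,\lambda)}{\hat h(i\nu_0)}-1\right|\le\frac12. \tag{3.7}$$

Unless $G(s)=0$, the curve $\lambda\mapsto1-G(s)F(s,\lambda)$ therefore advances strictly in one fixed direction. It meets the line through the origin perpendicular to that direction at most once, so its argument changes by at most $2\pi$.

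It follows that $\Phi=1-GF(\cdot,\lambda_0)$ has an analytic logarithm on $\mathbb D$ with imaginary part in $[-2\pi,2\pi]$. Hence $|\Phi|^{1/6}\le2\operatorname{Re}\Phi^{1/6}$, and the right side is harmonic.

Seen from $s_0=\sigma+i\nu_0+\varrho/2$, harmonic measure has density at least $c/\varrho$ on the middle half of the diameter of $\mathbb D$. By (3.7), $|F(\cdot,\lambda_0)|$ is comparable to $\lambda_0$. We obtain

$$\int_{|\nu-\nu_0|\le\varrho/2}|G(\sigma+i\nu)|^{1/6}\,d\nu\lesssim\varrho\,(1+|G(s_0)|)^{1/6}.$$

We have $|G(s_0)|=O(B_0)$ in two cases.

- If $\nu_0=0$, then $G(s_0)$ and $F(s_0,\lambda)$ are real. Apply (3.6) and (3.7) with both signs of $\lambda$.
- If $\varrho=1/(20D)$, split $g$ over the intervals $[jD,(j+1)D]$. By (3.4), the $j$th piece contributes at most $B_0e^{-j/40}$.

The first case, with $\varrho=2\Omega$, proves the lemma for $\Omega\le1/(40D)$. The second proves it for larger $\Omega$, by covering $[-\Omega,\Omega]$ with intervals. ∎

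*Proof of Proposition 3.7.* By (3.3), there is $\omega>0$ with $|G(\sigma+i\omega)|\ge L/2$. We build a growing oscillation at this frequency. The input must be switched off near the zero crossings of the output, and the harmonics created by the switching must be kept away from the other resonances.

Let $\delta=c_1/n$, with $c_1$ a small constant. By periodizing a rescaled Gevrey bump, choose a $\pi$-periodic function $\eta$ such that

$$0\le\eta\le1,\qquad\eta(\vartheta)=1\ \text{ if }|\sin\vartheta|\le\delta,\qquad|\eta_j|\le C\delta e^{-2c_0\sqrt{\delta|j|}}.$$

Here subscripts denote Fourier coefficients, and $c_0\le1/2$ is absolute. Put $\varphi(t)=e^{\sigma t}(1-\eta(\omega t))$. Then

$$\operatorname{Re}(\kappa*\varphi)(t)=e^{\sigma t}\big(a-\zeta(\omega t)\big),$$

where $a=\operatorname{Re}\hat\kappa(\sigma)\ge9/10$, and $\zeta$ is real and obeys the same coefficient bound as $\eta$.

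Choose $Q=O(\Lambda^2/\delta)$ with $e^{-c_0\sqrt{\delta Q}}\le1/L$. For a threshold $H\ge1$, let

$$\mathcal B=\{-1,1\}\cup\{j:\ |j|\le Q,\ |G(\sigma+ij\omega)|>H\}.$$

By rationality, the set of $\nu$ with $|G(\sigma+i\nu)|>H$ is a union of at most $n$ intervals. Lemma 3.9 therefore gives

$$|\mathcal B|\le n+2+C\Lambda^CQH^{-1/6}.$$

Choosing $c_1$ small and then a sufficiently large $H\lesssim1$, we can make $\delta|\mathcal B|$ smaller than any prescribed absolute constant.

Let $\Pi$ be the projection onto the harmonics in $\mathcal B$. We work with the submultiplicative norm

$$\|k\|_*=\sum_j|k_j|\,e^{c_0\sqrt{\delta|j|}}.$$

We have $\|\zeta\|_*=O(1)$. The operator $k\mapsto\Pi(\zeta k)$ has norm at most $C\delta|\mathcal B|\le1/4$, as in the uncertainty principle of Donoho and Stark [4]. With $v(\vartheta)=\sin(\vartheta-\arg G(\sigma+i\omega))$, the equation

$$ak=v+\Pi(\zeta k)$$

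thus has a real solution with $\|k\|_*\le4$.

Let $\chi_\theta$ be the symmetric tent of height one on $[\theta,\theta+D]$, and set

$$u_\theta(t)=24\,k(\omega t)\operatorname{Re}\big(\kappa*(\chi_\theta\varphi)\big)(t).$$

Since $\mu\int\chi_\theta\,d\theta=1/24$, we obtain

$$U(t)=e^{\sigma t}\big[v-(I-\Pi)(\zeta k)\big](\omega t).$$

The harmonics of $(I-\Pi)(\zeta k)$ of order at most $Q$ are amplified by at most $H$. The remaining ones have total amplitude $O(1/L)$ and are amplified by at most $L$. Moreover, $\|e^{-\sigma t}u_\theta\|_W=O(1)$, so (3.4) bounds the last term of (3.5) by $O(B_0)e^{\sigma t}$. Therefore

$$w_\theta(t)=e^{\sigma t}\Big(|G(\sigma+i\omega)|\sin\omega t+O(H+B_0)\Big).$$

If $\delta L$ exceeded a sufficiently large constant multiple of $H+B_0$, then $|w_\theta|\ge96\chi_\theta\varphi$ on $[\theta,\theta+D]$. Lemma 3.8, applied with $\varphi_\theta=96\chi_\theta\varphi$, would give a contradiction. Hence $L=O((H+B_0)/\delta)\lesssim n$. ∎

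### 3.4. From blocks to relays

**Proposition 3.10.** *If $\kappa$ is a $\gamma$-block, then $\kappa/(C\Lambda^Cn)$ is a $(\gamma+\gamma_0)$-relay.*

*Proof.* Let $g=g_{pq}\mathbf 1_{[D,\infty)}$ and $\varepsilon=1/(2+2r\|\hat g\|_\infty)$. By Proposition 3.7, $1/\varepsilon\lesssim n$. By Lemma 3.3, there is an integer $J=O(\Lambda)$ with $2^{-J}r\|b_q\|\le\gamma_0$. We show that $\varepsilon\kappa/(3J)$ is a relay.

Fix $x,T,\varphi$. Divide time into windows of length $D$, and group them into three classes by their index modulo three. By convexity, we may assume that $\varphi$ is supported in one class and that $|U|\le(\varepsilon/J)|\kappa*\varphi|$. The contributions of different windows to $\kappa*\varphi$ now have disjoint supports. All $L_2$ norms below are taken on $[0,T]$.

We claim that, for each real $V$ with $|V|\le\varepsilon|\kappa*\varphi|$, there is $u$ lying pointwise between $0$ and $V$ such that

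$$\|X_T(x,u)\|\le e^{\gamma T}\|x\|,\qquad\|V-u\|_2\le\tfrac12\|V\|_2. \tag{3.8}$$

Construct $u$ one window at a time. On the current window, the free response of the state reached at its start is $c_pe^{At}x+(g*u)(t)$. This expression involves only outputs that have already been chosen. Obtain $\varphi'$ by reducing the modulus of $\varphi$, where necessary, to the modulus of this response. Then $|\varphi-\varphi'|\le|g*u|$. Let $u$ be $V$ clipped to magnitude $\varepsilon|\kappa*\varphi'|$.

Successive applications of the block inequality give the first part of (3.8). The second follows from

$$\|V-u\|_2\le\varepsilon\|\kappa*(\varphi-\varphi')\|_2\le\varepsilon r\|\hat g\|_\infty\|u\|_2\le\tfrac12\|V\|_2.$$

Now put $V_0=JU$. Apply the claim to $V_j$ to obtain $u_j$, and set $V_{j+1}=V_j-u_j$. Then

$$U=\frac1J\sum_{j<J}u_j+\frac{V_J}{J}.$$

Since $\|U\|_2\le r\sqrt T\|x\|$, convexity gives

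$$\|X_T(x,U)\|\le\big(e^{\gamma T}+2^{-J}r\|b_q\|T\big)\|x\|\le e^{(\gamma+\gamma_0)T}\|x\|.\qquad∎$$

### 3.5. Analysis of conservatism of the certificate

**Theorem 3.11.** *Suppose that $\rho_*>1$. For every cycle of $l$ distinct channels, the impulse responses $g_e$ of its edges satisfy*

$$\prod_e\|\hat g_e\|_\infty\le(C\Lambda^C)^l\,n^{2l-1}.$$

*Proof.* Assume that the product is nonzero. The piecewise linear tents with nodes $\tau,2\tau,4\tau$, for $\tau\in2^{\mathbb Z}$, form a partition of unity on $(0,\infty)$ and have bounded Wiener norms. By (3.1), those with $\tau\notin[N^{-8},N^8]$ contribute at most half of $\|\hat g_e\|_\infty$. After modulation, each edge therefore has a scale $\tau_e\in[N^{-8},N^8]$ and a function $f_e$ supported in $[\tau_e,4\tau_e]$ such that

$$\|f_e\|_W\le1,\qquad\int f_eg_e=\|\widehat{f_eg_e}\|_\infty\ge c\,\|\hat g_e\|_\infty/\Lambda.$$

Remove one edge of the cycle, leaving a path. Remove one edge of that path, and continue recursively on both parts until only single channels remain. Let $T_e$ be the sum of the scales in the cycle or path from which $e$ was removed.

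There are at most $l\,4^{l-1}\le8^l$ such decompositions. If each edge is chosen with probability proportional to its scale, a given decomposition has probability $\prod_e\tau_e/T_e$. We may thus fix one with

$$\prod_e\frac{\tau_e}{T_e}\ge8^{-l}. \tag{3.9}$$

We now reverse the decomposition. By Lemma 3.3 and Proposition 3.10, each of the $l$ channels is a relay of gain at least $1/(C\Lambda^Cn)$. To restore an edge $e$ of the path, apply Lemma 3.5 with $D=6T_e$, and then Proposition 3.10. All three factors in the convolution have their peaks at frequency zero. Hence relays of gains $r_1$ and $r_2$ yield a relay of gain at least

$$\frac{r_1r_2}{C\Lambda^Cn}\cdot\frac{\tau_e}{T_e}\,\|\hat g_e\|_\infty.$$

The spans lie in $[D_0,N^{11}]$ and the growth rates never exceed $(m+1)\gamma_0\le N^{-22}$, as required.

After $l-1$ such steps, we have a relay along the whole path, of gain $r$ say. For the remaining edge $e$, Lemma 3.6 with $D=6T_e$ gives $r\|\hat g_e\|_\infty\lesssim T_e/\tau_e$. Proposition 3.10 has been used $2l-1$ times. Multiplying the estimates and using (3.9) completes the proof. ∎

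*Proof of Theorem 1.2(i).* Let $W=(\|\hat g_{pq}\|_\infty)$. By Theorem 3.11, every cycle of $W$ has geometric mean at most $R=C\Lambda^Cn^{2-1/m}$. Decomposing walks into cycles shows that the spectral radius of $W$ is at most $mR$. For a nonnegative matrix, the spectral radius equals $\inf_\Delta\|\Delta W\Delta^{-1}\|_2$. By (2.3), $\rho_{\rm SDP}^{-1}\le mR$ whenever $\rho_*>1$. Rescaling proves the theorem, including the case $\rho_*=\infty$. ∎

## 4. Worst-case examples

We now prove Theorem 1.2(ii). The examples are built from advection–diffusion systems. A real velocity field only moves mass around, whatever its time dependence. The certificate, in contrast, is governed by the large response to a small velocity.

A *module* is a linear system with channels, an additional scalar input $v$, and a scalar output $z$ that is linear in the state. We require two properties.

- When all channel inputs are zero, the transfer function from $v$ to $z$ vanishes.
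- There is a positive definite, positively homogeneous, Lipschitz function $V$ of the state such that, whenever $|u_p|\le|y_p|$ for all $p$,

$$|z|\le V,\qquad\dot V\le-V+|v|\quad\text{a.e.} \tag{4.1}$$

The weaker inequality $\dot V\le-V/2+2|v|$ can be converted to (4.1) by doubling the speed and dividing $V$ and $z$ by four. We call this *normalizing*. It changes gains and frequencies only by constant factors.

### 4.1. Basic modules

**Ring.** For $3\le M\le n$ and $p\in\mathbb Z/M\mathbb Z$, let

$$\dot x_p=M^2(x_{p+1}-2x_p+x_{p-1}+u_{p-1}-u_{p+1})-x_p+v,$$

$$y_p=x_p,\qquad z=\frac1M\sum_px_p\sin\frac{2\pi p}{M}.$$

With $u_p=k_px_p$, mass moves from $p$ to $p\pm1$ at the nonnegative rates $M^2(1\pm k_p)$. Hence (4.1) holds with $V=M^{-1}\sum_p|x_p|$.

The transfer function from $v$ to each $y_p$ is $1/(s+1)$, and the one from $v$ to $z$ is zero. The one from $u_p$ to $z$ is

$$\frac{a_p}{s+1+4M^2\sin^2(\pi/M)},\qquad a_p=2M\sin\frac{2\pi}{M}\cos\frac{2\pi p}{M}.$$

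In particular, $\|a\|_1\ge cM$.

**Rotor.** Here a single channel visits all positions of a rapidly rotating ring. Let $1\le d\le n$ and $\alpha=\pi/(d+2)$. By Fejér's theorem [5], there is an even nonnegative trigonometric polynomial of degree $d$ with mean one and first Fourier coefficient $\cos\alpha$. Let $J$ and $H$ be the even and odd parts of its translate by $\alpha$. Then

$$|H|\le J,\qquad J_1=\cos^2\alpha,\qquad|H_1|=\sin\alpha\cos\alpha.$$

The state is a real trigonometric polynomial $f$ of degree at most $d$. Integrals, convolutions and $L_1$ norms use normalized measure on the circle. With $\nu=1/\sin^2\alpha$, set

$$\partial_tf=\Omega\,\partial_\vartheta f+\nu(J*f-f)-f+v+\nu Hu,\qquad y=f(0),\qquad z=\int f\cos\vartheta.$$

Take $v=0$ and $u=k(t)y$ with $|k|\le1$, and write $f(\vartheta,t)=F(\vartheta+\Omega t,t)$. In this frame the generator has norm $n^{O(1)}$, independently of $\Omega$. Over one period $h=2\pi/\Omega$, the transition operator is $I+h\mathcal A+O(h^2n^{O(1)})$, where

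$$(\mathcal AF)(\vartheta)=-(\nu+1)F(\vartheta)+\nu\int\big[J(\vartheta-\vartheta')+\tilde k(\vartheta')H(\vartheta-\vartheta')\big]F(\vartheta')\,d\vartheta'$$

and $|\tilde k|\le1$. For each $\vartheta'$, the bracket is nonnegative and has integral one. Thus $I+h\mathcal A$ has $L_1$ operator norm at most $1-h$, provided that $h(\nu+1)\le1$.

Choose $\Omega=n^C$ with $C$ large. Every transition operator over a time $t$ then has norm at most $2e^{-t/2}$. The norm

$$V(f)=\sup_{k,\,t\ge0}e^{t/2}\|f(t)\|_1$$

lies between $\|f\|_1$ and $2\|f\|_1$. It satisfies $|z|\le V$ and $\dot V\le-V/2+2|v|$.

The input $v$ drives only the zeroth Fourier mode. Its transfer function is $1/(s+1)$ to $y$ and zero to $z$, so normalizing gives a module. The first mode has pole $i\Omega-2$ and input coefficient of modulus $\cot\alpha$. At $s=i\Omega$, the other modes contribute $O(n^{O(1)}/\Omega)$. Consequently, the transfer functions from $u$ to $y$ and from $u$ to $z$ both have modulus at least $cd$ at the resonance.

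**Pair.** Transposing the rotor exchanges $v$ with $z$ and $u$ with $y$. The transition operators of the transposed system are the transposes of those of the rotor for time-reversed gains. They obey the same bound in the dual norm, so this system also gives a module.

Feed the output of a rotor into the input of a transposed rotor. If $V_1$ and $V_2$ are their norms, then $V=2V_1+V_2$ satisfies $\dot V\le-V/2+2|v|$. After normalizing, we obtain a module with two channels and $2(2d+1)$ states. Its transfer functions have the following properties.

- Those from $v$ to $y_1$ and from $u_2$ to $z$ have modulus at least $c$ at frequencies at most one.
- The one from $u_1$ to $y_2$ has modulus at least $cd^2$ at the resonance.
- Those from $v$ to $y_2$, from $u_1$ to $z$, and from $u_2$ to $y_1$ vanish.

### 4.2. Nested interconnection

**Lemma 4.1.** *In a rotor or a pair, replace some channels $p$ by arbitrary modules run $R$ times faster, with input $y_p$ and output $u_p$. If $R\ge n^C$ with $C$ sufficiently large, the result is a module after normalizing.*

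*Proof.* Let $V_0$ be the norm of the outer module, and let $V_p$ be the functions of the inserted ones. Put $W_p=(V_p-|y_p|)_+$ and $W=\sum_pW_p$. Then $|u_p|\le|y_p|+W_p$. For some $P=n^{O(1)}$ with $P\ge1$, depending only on the outer module,

$$\dot V_0\le-V_0+|v|+PW,\qquad
\dot W\le-RW+\sum_p|\dot y_p|\le-RW+P(V_0+|v|+W).$$

For $R\ge4P^2$, the function $V=V_0+W/(2P)$ satisfies $\dot V\le-V/2+2|v|$. It is positive definite and dominates $|z|$. The nominal transfer function from $v$ to $z$ is still zero, because those of the inserted modules vanish. ∎

*Proof of Theorem 1.2(ii).* We may assume that $n$ is large. Bounded values of $n$ are covered by a first-order plant and a small enough $c$. Put $d=\lfloor n/(12l)\rfloor$.

Take any full binary tree with $l$ leaves, and put a pair at each of its $l-1$ internal nodes. If $m\ge6l$, put a ring of size $M=\lfloor m/(2l)\rfloor$ at each leaf. Otherwise, leave each leaf as a single channel and set $M=1$ and $a=(1)$. In both cases $M\ge cm/l$.

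Assemble the tree by Lemma 4.1. Choose $R=n^C$ larger than the resonance frequency of the outer module at each step. Finally, use the tree as the channel of one further rotor with $v=0$.

The system has $lM\le m$ channels. Its number of states is at most $(2l-1)(2d+1)+m/2\le n$. After a change of basis, the channel outputs are distinct state coordinates. Assign one agent to each channel, with $K=0$. By (4.1),

$$\rho_*\ge1.$$

Every inserted module has zero nominal transfer function. The nominal eigenvalues are therefore those of the components, multiplied by their speeds. The nesting depth is at most $l$, so $S\le n^{O(l)}$.

It remains to bound $\rho_{\rm SDP}$. Number the leaves cyclically from left to right. By the vanishing transfer functions listed above, a signal entering a subtree through its input reaches only its first leaf. Likewise, only the last leaf reaches the output of the subtree.

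Hence there is exactly one nominal route from leaf $j$ to leaf $j+1$. For $j<l$, it crosses from $u_1$ to $y_2$ at their lowest common ancestor. For $j=l$, it passes from $u$ to $y$ in the outer rotor. If $l=1$, the single leaf is a plain channel and only this last route is present.

At the resonance frequency of the crossing, the corresponding block of $\mathbf G$ has the form $h_j\mathbf 1a^\top$ with a scalar $h_j$. All other factors on the route belong to faster modules and are evaluated at low frequency. Around the whole cycle, each input filter and each output filter is used once. Therefore

$$\prod_{j=1}^l|h_j|\ge c^l\,d^{2(l-1)}\,d=c^l\,d^{2l-1}.$$

Suppose that $\rho<\rho_{\rm SDP}$. By (2.3), there are positive diagonal matrices $\Delta_j$, one for each leaf, such that

$$\rho\,|h_j|\,\|\Delta_{j+1}\mathbf 1\|_2\,\|\Delta_j^{-1}a\|_2<1,\qquad j=1,\dots,l.$$

Multiply these inequalities and use $\|\Delta_j\mathbf 1\|_2\|\Delta_j^{-1}a\|_2\ge\|a\|_1\ge cM$. The result is

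$$\rho_{\rm SDP}^{-1}\ge c\,M\,d^{2-1/l}\ge c\,l^{-3}\,m\,n^{2-1/l}.$$

Either $l=m$ or $n^{1/l}\le2$. In both cases $n^{2-1/l}\ge\frac12n^{2-1/m}$, which completes the proof. ∎

Since these examples are stable for all schedules, they are also stable for all frozen policies. The lower bound thus applies to deployment as well as to learning.

## 5. Conclusions

For linear plants, policies that vary arbitrarily in time, and $m\le n$, the worst-case conservatism of the Jin–Lavaei certificate is $m\,n^{2-1/m}$, up to powers of $\log n$ and $\log S$. Each factor has a structural source. A cycle of $l$ channels can lose a factor $n$ at each of the $2l-1$ nodes of a binary tree, and many channels acting in parallel can lose a further factor $m$. The upper bound and the examples follow this same pattern.

We have not removed the logarithmic dependence on stiffness, determined the optimal logarithmic factors, or matched the upper bound for $m>n$. The upper bound also does not cover plants with a prescribed nonlinear component.
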